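# State Abstractions for Transfer to Every Goal in Continuous Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Can one finite state abstraction bring an agent to rest at every point of a continuous state space? We answer this question for the stochastic abstractions of Asadi, Abel and Littman (2020), in which all tasks share the abstraction and each task has its own table of action probabilities. In dimension $d$, a continuous abstraction can support reaching every goal in finite time, and holding it against disturbances, if and only if it is allowed at least $d+2$ abstract states. Every abstraction that does so is nowhere differentiable. We also determine, up to a constant factor, the precision gained from the first $d$ states beyond $d+1$. As a consequence, four abstract states suffice to reach every cell of an $n\times n$ gridworld in $O(n)$ expected steps, for all $n$.

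## 1 Introduction

A state abstraction meant for transfer must be chosen before the task is known. This is a real constraint in goal reaching. An agent needs fine distinctions near its goal, and any state may turn out to be the goal. One might therefore expect the number of abstract states to grow without bound as the goal region shrinks.

Asadi et al. (2020) learn a map from continuous states to distributions over finitely many abstract states. In Puddle World they train it, with a budget of 81 abstract states, on three corner goals and reuse it for the fourth. Their theory concerns imitation of a demonstrated task. We ask how many abstract states are needed if the new goal can be *any point*, and must be reached exactly.

Barycentric coordinates give an abstraction with $d+1$ states that supports linear feedback toward every goal. The agent then approaches its goal but never arrives. We show that no differentiable abstraction arrives, however many states it has. Yet a single additional state, whose probability is a Weierstrass-type function, gives arrival at every goal in bounded time.

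We also study precision under disturbances. With $d+1+m$ states, where $1\le m\le d$, disturbances of size $\eta$ leave an error of order $\eta^p$, and the best exponent is $p=1+\Theta(m/d)$.

The construction carries over to MDPs in which the abstract state is sampled at every step. In a planar Puddle World, $O(\varepsilon^{-2})$ abstract states give normalized loss $\varepsilon$ for every goal cell and every layout with a given Lipschitz bound, however small the cells are. All of our results concern what an abstraction can represent. We make no claim about the convergence of Q-learning.

## 2 Background

The state space is $\mathcal S=[0,1]^d$, with Euclidean norm $|\cdot|$ and coordinates numbered $0,\dots,d-1$. As in Puddle World, the actions are the directions $\pm e_i$.

An *abstraction* assigns to each state a distribution $\phi(s)=\phi(\cdot\mid s)$ over $N$ abstract states. A *table* assigns to each abstract state a distribution $\pi(\cdot\mid c)$ over actions. Together they give the mean velocity

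$$X(s)=\sum_c\phi(c\mid s)\,u_c,\qquad u_c=\sum_a\pi(a\mid c)\,a .$$

We first work in the limit of small steps. An *$\eta$-trajectory* is an absolutely continuous curve in $\mathcal S$, starting at time $0$, such that almost everywhere

$$\dot s=X(s)+\xi(t)-\nu(t),\qquad |\xi(t)|\le\eta .$$

Here $\xi$ is a disturbance. The term $\nu$ accounts for the walls: it satisfies $\langle\nu(t),s'-s(t)\rangle\le0$ for all $s'\in\mathcal S$, and so vanishes in the interior. Trajectories need not be unique.

**Definition.** A table *holds* the goal $g$ with order $p\ge1$ if there are $T,C<\infty$ such that, for every $\eta\ge0$, every $\eta$-trajectory satisfies

$$|s(t)-g|\le C\eta^p\qquad\text{for } t\ge T .$$

An abstraction is *universal of order $p$* if every interior goal is held with order $p$ by some table. *Universal* alone means order $1$.

For $\eta=0$ the definition asks for exact arrival by time $T$. For $\eta>0$, order $1$ asks for the tolerance that linear feedback has in the long run. Since $\mathcal S$ is bounded, higher orders imply lower ones.

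We use the theorems of Brouwer and Peano, invariance of domain, and two further facts (Federer, 1969, 3.1.9 and 3.2.3).

- *Stepanov's theorem.* A map on an open subset of $\mathbb R^d$ whose pointwise Lipschitz constant is everywhere finite is differentiable almost everywhere.
- *A consequence of the area formula.* A Lipschitz map from a measurable subset of $\mathbb R^d$ to $\mathbb R^d$ sends null sets to null sets. It also sends the set where its derivative is singular to a null set.

## 3 Related Work

Singh et al. (1995) introduced soft state aggregation. Walsh et al. (2006) and Abel et al. (2018) study abstractions that transfer among finite MDPs. Hutter (2016) and Majeed and Hutter (2021) bound the size of an abstraction independently of the ground state space. Their abstractions are built for one task and grow as the tolerance shrinks. Ours serves a continuum of exact goals at a fixed size.

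Touati and Ollivier (2021) and Hong et al. (2022) separate state from task through bilinear value functions. Li et al. (2025) learn a basis of feedback laws and adapt only the coefficients. Our velocity fields have the same bilinear form. We know of no earlier determination of the dimension needed for finite-time arrival at all goals.

Bhat and Bernstein (2000) develop the theory of finite-time stability, including the need for non-Lipschitz dynamics at the equilibrium. Our notion of holding is a version of the finite-time input-to-state stability of Hong et al. (2010). Controllers in this literature place a singularity at one known goal. Here a finite set of functions must supply a correctly oriented singularity at every point.

The closest mathematical work lies outside reinforcement learning. Logunov and Zakharov (2025) construct self-affine families of point–line pairs for which $|y-y'-\theta'(x-x')|$ is polynomially larger than the trivial construction gives. Our kernel has this form when $d=1$. Their families are finite and carry no sign condition. Kozhevnikov (2011) builds rough vertical curves in the Heisenberg group from lacunary series, and Antonelli and Young (2024) obtain such curves of dimension greater than two. We regard the case $d=1$ of Lemma 2 as a version of that phenomenon. Applying it to each coordinate would cost $2d+1$ abstract states. Our construction shares one extra function among all coordinates, which gives the optimal count and the optimal order of the gain in precision.

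Several techniques are borrowed. Adding oscillations one direction at a time follows Nash (1954) and Kuiper (1955), and our correction term is a paraproduct (Bony, 1981). Lemma 3 reuses coordinates across distant scales as in Assouad (1983) and samples frequencies as in Rahimi and Recht (2007).

## 4 Construction

A table can produce any sufficiently small affine function of $\phi(s)$. We therefore look for a few features whose increments can be turned into a strong pull toward any goal.

For $0<\beta<1$, a *steering kernel* of rank $R$ and exponent $\beta$ is a function

$$f(s,g)=M(g)\big(F(s)-F(g)\big),$$

with $F:\mathcal S\to\mathbb R^R$ continuous and $M:\mathcal S\to\mathbb R^{d\times R}$ bounded, such that for some $\mu_0>0$,

$$\langle f(s,g),s-g\rangle\ge\mu_0|s-g|^{1+\beta}\qquad\text{for all } s,g\in\mathcal S. \tag{1}$$

Our kernel of rank $d+1$ is explicit. Put

$$b=\tfrac1{100},\qquad \rho=(1+\tfrac1{200})^{1/d},\qquad \lambda=\rho/b^2,$$

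and define $\beta$ by $\lambda^{1-\beta}=\rho$. For $k\ge0$ and $i=k\bmod d$, let

$$x_k(s)=b^k\sin(\lambda^ks_i),\qquad \theta_k(s)=2b^k\cos(\lambda^ks_i)\,e_i,\qquad h_k(s)=-\tfrac12b^{2k}\sin(2\lambda^ks_i)\,e_i .$$

Define the uniformly convergent series

$$x=\sum_kx_k,\qquad \theta=\sum_k\theta_k,\qquad y(s)=57s+\sum_kh_k(s)-\sum_{l<k}\theta_l(s)x_k(s).$$

The features are $F=(y,x)\in\mathbb R^{d+1}$, and the kernel is

$$f(s,g)=y(s)-y(g)+\theta(g)\big(x(s)-x(g)\big). \tag{2}$$

The idea is as follows. A periodic function cannot have positive slope everywhere, but the pair $(h_k,x_k)$ can once the goal supplies the coefficient $\theta_k(g)$. The identity $2\cos^2v-\cos2v=1$ makes the slope at the goal equal to $\rho^k$, wherever the goal is. More of these slopes take effect as the agent gets closer, so the feedback gain grows without bound.

## 5 Theory

We first show that a steering kernel gives a universal abstraction. We then verify (2) and build a second kernel with arbitrarily small exponent. The theorems combine these lemmas with lower bounds. Throughout, $\Delta$ denotes the value of a function at $s$ minus its value at $g$.

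**Lemma 1.** *Let $f$ be a steering kernel of rank $R$ and exponent $\beta$. There is a continuous abstraction with $R+1$ states for which each coordinate of $F$ is a linear combination of the functions $\phi(c\mid\cdot)$. For any abstraction with this property there is $\mu>0$ such that every $g\in\mathcal S$ has a table with*

$$\langle X(s),s-g\rangle\le-\mu|s-g|^{1+\beta},\qquad \pi(e_i\mid c)+\pi(-e_i\mid c)=\tfrac1d,\qquad \pi(a\mid c)\ge\tfrac1{4d}. \tag{3}$$

*This table holds $g$ with order $1/\beta$, with $T$ and $C$ independent of $g$.*

*Proof.* Let $N=R+1$. For small $\epsilon>0$, set $\phi(c\mid s)=1/N+\epsilon F_c(s)$ for $c\le R$, and give the remaining probability to the last state. Constants lie in the span because probabilities sum to one. This proves the first claim.

Now suppose $F(s)=\sum_c\phi(c\mid s)F^c$ for vectors $F^c$. Put $u_c=-\kappa M(g)(F^c-F(g))$, with $\kappa>0$ so small that $\|u_c\|_\infty\le1/(2d)$ for all $c$ and $g$. The table $\pi(\pm e_i\mid c)=1/(2d)\pm u_{c,i}/2$ has $X=-\kappa f(\cdot,g)$, which gives (3).

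Along an $\eta$-trajectory, $r=|s-g|$ satisfies $\dot r\le-\mu r^\beta+\eta$ almost everywhere that $r>0$. So whenever $r>(2\eta/\mu)^{1/\beta}$, the quantity $r^{1-\beta}$ decreases at rate at least $\mu(1-\beta)/2$. Since $r(0)\le\sqrt d$, we have $r\le(2\eta/\mu)^{1/\beta}$ from time $2\sqrt d/(\mu(1-\beta))$ onward. ∎

**Lemma 2.** *The function (2) is a steering kernel of rank $d+1$, with $\mu_0=1/24$ and $1/\beta\ge1+1/(2000d)$.*

*Proof.* The bound on $\beta$ follows from $1/\beta=1+\ln(1.005)/(d\ln10^4)$.

Let $z=s-g$. For $l<k$ we have $\theta_l(g)\Delta x_k-\Delta(\theta_lx_k)=-x_k(s)\Delta\theta_l$. Therefore

$$f=57z+\sum_kD_k-\sum_{l<k}x_k(s)\Delta\theta_l+\sum_{l>k}\theta_l(g)\Delta x_k, \tag{4}$$

where $D_k=b^{2k}D(\lambda^ks_i,\lambda^kg_i)\,e_i$ for $i=k\bmod d$, and

$$D(u,v)=2\cos v\,(\sin u-\sin v)-\tfrac12(\sin2u-\sin2v).$$

We have $D(v,v)=0$ and $\partial_uD(v,v)=1$. Also $|D|\le5$, $|\partial_uD|\le3$ and $|\partial_u^2D|\le4$. Hence

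$$|D(u,v)-(u-v)|\le2|u-v|^2,\qquad |D(u,v)|\le5\min(1,|u-v|). \tag{5}$$

We measure all terms against

$$w_k(t)=b^{2k}\,t\min(1,\lambda^kt),\qquad W_i=\sum_{k\equiv i}w_k(|z_i|),\qquad W=\sum_iW_i,$$

with congruences taken modulo $d$. For every residue $j$,

$$\sum_{k\equiv j}w_k(|z_i|)\le2W_i+2z_i^2. \tag{6}$$

To see this, note that $w_{k+1}\le\rho w_k$ and $\rho^d\le2$. Each term with $k\ge i$ is thus at most twice the term of $W_i$ with the largest index not exceeding $k$, and these indices are distinct. At most one term has $k<i$, and it is at most $2z_i^2$.

*Diagonal terms.* Fix $i$ with $t=|z_i|>0$. Let $K$ be the first index congruent to $i$ with $\lambda^Kt>1/4$. Split $W_i$ into a head $H$, with $k<K$, and a tail $H'$. Then

$$H=200\,t^2(\rho^K-\rho^i),\qquad H'\le\frac{t\,b^{2K}}{1-b^2}\le5\rho^Kt^2\le\frac{W_i}{40}+10t^2 .$$

By (5), $\langle D_k,z\rangle$ is at least $w_k(t)/2$ in the head and at least $-5w_k(t)$ in the tail. So

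$$\sum_{k\equiv i}\langle D_k,z\rangle\ge\tfrac12W_i-\tfrac{11}2H'\ge\tfrac13W_i-55t^2 .$$

*Off-diagonal terms.* Write $t_k=|z_{k\bmod d}|$, and note that $\sum_{j\ge1}b^j=1/99$. For $l<k$,

$$|\langle x_k(s)\Delta\theta_l,z\rangle|\le4b^{k-l}w_l(t_l),$$

and these terms sum to at most $4W/99$. For $l>k$,

$$|\langle\theta_l(g)\Delta x_k,z\rangle|\le4b^{l+k}\,t_l\min(1,\lambda^kt_k)\le4b^{l-k}\big(w_k(t_k)+w_k(t_l)\big).$$

The first summand contributes at most $4W/99$. For the second, fix $l-k$ and $l\bmod d$ and apply (6). Its total contribution is at most $8(W+|z|^2)/99$. All off-diagonal terms together are therefore at most $W/6+|z|^2$ in absolute value.

*Conclusion.* Substituting in (4) gives $\langle f,z\rangle\ge W/6+|z|^2$. For $t=|z_i|>0$, let $k\ge0$ be the largest integer with $\lambda^kt\le1$. Then $\rho^{k+1}>t^{\beta-1}$, so $w_k(t)=\rho^kt^2\ge t^{1+\beta}/2$. By (6), $W_i+t^2\ge t^{1+\beta}/4$. Since $1+\beta\le2$,

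$$\langle f,z\rangle\ge\tfrac1{24}\sum_i|z_i|^{1+\beta}\ge\tfrac1{24}|z|^{1+\beta}.\qquad∎$$

**Lemma 3.** *For every $0<\beta\le1/2$ there is a steering kernel of exponent $\beta$ and rank $O(d\,\beta^{-3}\log^2(1/\beta))$.*

*Proof.* It suffices to treat $d=1$ and use one copy per coordinate. In this proof let $\lambda=2^{1/\beta}\ge4$ and

$$B=\int_1^\lambda\omega^{-1-\beta}\,d\omega=\frac1{2\beta},\qquad K^*(u)=\int_1^\lambda\omega^{-1-\beta}\sin(\omega u)\,d\omega .$$

Let $q$ be the least integer with $2^{q/2}\ge10^4B$.

Draw $\omega_1,\dots,\omega_J$ independently from the density $\omega^{-1-\beta}/B$ on $[1,\lambda]$, and put $K(u)=(B/J)\sum_j\sin(\omega_ju)$. Each function $\sin(\omega u)/\min(1,\lambda u)$ is bounded by $1$ and is $\lambda$-Lipschitz for $u>0$. Apply Hoeffding's inequality and a union bound on a net of spacing $1/(4000B\lambda)$. For $J=O(B^2\log(B\lambda^{q+1}))=O(q\beta^{-3})$, some draw satisfies

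$$|K(u)-K^*(u)|\le10^{-3}\min(1,\lambda u)\qquad\text{for } 0\le u\le\lambda^q. \tag{7}$$

Divide $\mathbb C^{qJ}$ into $q$ blocks of length $J$. Let $Z_k(s)$ equal $2^{-k/2}\sqrt{B/J}\,(e^{\mathrm i\omega_j\lambda^ks})_j$ in block $k\bmod q$, and zero elsewhere. Write $\sigma(v,w)=\operatorname{Im}\sum_jv_j\bar w_j$, and define

$$x=\sum_kZ_k,\qquad y=-\sum_{l<k}\sigma(Z_k,Z_l),\qquad f=\Delta y+\sigma(\Delta x,x(g)).$$

This uses $2qJ+1$ real features. As in (4),

$$f=\sum_k2^{-k}K(\lambda^k(s-g))-\sum_{l<k}\sigma(Z_k(s),\Delta Z_l)+\sum_{l>k}\sigma(\Delta Z_k,Z_l(g)).$$

Let $t=|s-g|>0$, and let $j\ge0$ be least with $\lambda^{j+1}t\ge1$. Summing geometric series on both sides of $j$ gives

$$\Sigma:=\sum_k2^{-k}\min(1,\lambda^{k+1}t)\le6\cdot2^{-j}\le12t^\beta .$$

Off-diagonal terms vanish unless $q$ divides $k-l$. Since $|\Delta Z_k|\le2\sqrt B\,2^{-k/2}\min(1,\lambda^{k+1}t)$, they total at most $8B2^{-q/2}\Sigma\le0.01t^\beta$.

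Next replace $K$ by $K^*$ in the diagonal sum. Use (7) when $\lambda^kt\le\lambda^q$, and the bound $2B$ otherwise. The error is at most $10^{-3}\Sigma+4B2^{-q}t^\beta\le0.02t^\beta$. Finally,

$$\sum_k2^{-k}K^*(\lambda^kt)=t^\beta\int_t^\infty\frac{\sin v}{v^{1+\beta}}\,dv\ge t^\beta\pi^{-\beta}\int_1^{2\pi}\frac{\sin v}{v}\,dv\ge\frac{t^\beta}4 .$$

Here we dropped the nonnegative integrals over $[t,1]$ and $[2\pi,\infty)$. We then used that $(v^{-\beta}-\pi^{-\beta})\sin v\ge0$ on $[1,2\pi]$, and that the last integral exceeds $0.47$. Since $K$ is odd, $(s-g)f\ge t^{1+\beta}/5$. ∎

**Theorem 1.** *A continuous universal abstraction with $N$ states exists if and only if $N\ge d+2$. Every continuous universal abstraction satisfies*

$$\limsup_{s\to g}\frac{\|\phi(s)-\phi(g)\|_1}{|s-g|}=\infty\qquad\text{at every interior } g. \tag{8}$$

In particular, no finite network with Lipschitz activations and a softmax output is universal.

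*Proof.* Lemmas 1 and 2 give existence for $N=d+2$, and further states can be left unused.

For the converse, let $\phi$ be continuous and universal of order $p\ge1$. Let $U$ be the interior of $\mathcal S$. Fix $g\in U$ and a table that holds it.

*The goal is an equilibrium.* Let $\Pi$ be the projection onto $\mathcal S$. By Brouwer's theorem, $s\mapsto\Pi(s+X(s))$ has a fixed point. The constant curve at that point is a $0$-trajectory, with $\nu=X$, so the point is $g$. Since $g$ is interior, $X(g)=0$. Hence

$$|X(s)|\le\|\phi(s)-\phi(g)\|_1. \tag{9}$$

*Roughness.* If (8) fails at $g$, then $|X(s)|\le L|s-g|$ on $\mathcal S$ for some $L$. Take $s(0)\ne g$ close enough to $g$. By Peano's theorem and Grönwall's inequality, a solution of $\dot s=X(s)$ exists in $U$ up to time $T$, and $|s(T)-g|\ge e^{-LT}|s(0)-g|>0$. This contradicts the definition and proves (8).

*Volume.* The constant curve at any $s$ is an $\eta$-trajectory with $\eta=|X(s)|$. With (9), this gives

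$$|s-g|\le C_g\|\phi(s)-\phi(g)\|_1^p\qquad\text{for all } s\in\mathcal S. \tag{10}$$

Let $E_j$ be the set of $g\in U$ for which (10) holds with constant $j$. These sets are relatively closed and cover $U$, so one has positive volume. The simplex can be covered by $O(\delta^{-(N-1)})$ sets of diameter $\delta$. Then $E_j$ is covered by as many sets of diameter at most $j\delta^p$. Letting $\delta\to0$ yields

$$N\ge pd+1. \tag{11}$$

*Excluding $N=d+1$.* In this case $p=1$, and we regard the simplex as a subset of $\mathbb R^d$. By (10), $\phi$ is injective on $U$. By invariance of domain, $\phi(U)$ is open. Let $\psi:\phi(U)\to U$ be the inverse. By (10) and Stepanov's theorem, $\psi$ is differentiable almost everywhere.

Let $Z$ be the set where $\psi$ has no derivative or a singular one. Since $\psi$ is Lipschitz on each $\phi(E_j)$, the area formula shows that $\psi(Z)$ is null. Choose $g\in U\setminus\psi(Z)$. The derivative of $\psi$ at $\phi(g)$ is invertible, so for some $\epsilon>0$ we have $|\psi(v)-g|\ge\epsilon|v-\phi(g)|$ for all $v$ near $\phi(g)$. Taking $v=\phi(s)$ with $s$ near $g$ contradicts (8). ∎

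**Theorem 2.** *For $1\le m\le d$, let $p^*$ be the supremum of the orders of continuous universal abstractions with $d+1+m$ states. Then*

$$1+\frac{m}{4000d}\le p^*\le1+\frac md .$$

*Any order $p\ge2$ requires at least $pd+1$ states and is attained with $O(dp^3\log^2p)$ states.*

*Proof.* Both impossibility bounds are (11). The last claim follows from Lemmas 1 and 3.

For the remaining bound, split the coordinates into $m$ groups of size at most $d'=\lceil d/m\rceil\le2d/m$. Give each group the kernel of Lemma 2 for dimension $d'$. For a smaller group, set the unused inputs to zero and discard the unused coordinates of $y$ and $f$. The total rank is $d+m$. Summing (1) over the groups gives (1) on $\mathcal S$, because $1+\beta\le2$. Lemma 1 then gives order at least $1+1/(2000d')$. ∎

## 6 Applications

We now apply the construction to discrete-time MDPs and to two kinds of transfer.

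### 6.1 Puddle World

The gridworld $G_n=\{0,1/n,\dots,(n-1)/n\}^d$ has moves of length $1/n$. A move that would leave the grid is blocked, and the agent stays in place. At every step the agent samples $c\sim\phi(\cdot\mid s)$ and then $a\sim\pi(\cdot\mid c)$. Constants in this section do not depend on $n$, the start or the goal.

**Theorem 3.** *For each $d$ there is one abstraction such that, for every $n$ and every goal in $G_n$, some table hits the goal in $O(n)$ expected steps from every start. It has $N_d$ states, where $N_1=3$, $N_2=4$, and $N_d=O(d^4\log^2d)$ for $d\ge3$.*

*Proof.* Use Lemma 2 if $d\le2$, and otherwise Lemma 3 with $\beta=1/d$. In both cases $\alpha=1/\beta-1$ exceeds $\max(0,d-2)$. Take the tables of Lemma 1, and write $z=n(s-g)$.

By (3), the sampled action $a$ has mean $X$ and second moment $I/d$, and $\langle X,z\rangle\le-\mu n^{-\beta}|z|^{1+\beta}$. For fixed real $q$ and $|z|\ge2$, Taylor's theorem gives

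$$\mathbb E|z+a|^q-|z|^q=q|z|^{q-2}\langle X,z\rangle+\frac{q(q+d-2)}{2d}|z|^{q-2}+O(|z|^{q-3}).$$

Put $\tau=n^\beta|z|^{-1-\beta}$, so that $\tau^{1/\beta}=n|z|^{-\alpha-2}$. There are constants $C_1,C_2>0$ and $R_0\ge2$ such that the following hold for $|z|\ge R_0$, ignoring walls.

- The expected change in $n^\beta|z|^{1-\beta}$ is at most $-(1-\beta)\mu+C_1\tau$.
- The expected change in $-n|z|^{-\alpha}$ is at most $-C_2\tau^{1/\beta}$. This uses $\alpha>\max(0,d-2)$.

Since $1/\beta>1$, we can choose $A$ so that $C_1\tau-AC_2\tau^{1/\beta}\le(1-\beta)\mu/2$ for all $\tau\ge0$. Then

$$V(z)=n^\beta|z|^{1-\beta}+An\,(1-|z|^{-\alpha})$$

has expected change at most $-(1-\beta)\mu/2$ when $|z|\ge R_0$. Walls only help, since a blocked move would have increased $|z|$, and $V$ increases with $|z|$.

On the grid, $0\le V\le O(n)$ for $z\neq0$. By optional stopping, the agent reaches $\{|z|<R_0\}$ in $O(n)$ expected steps. From there it hits the goal within $dR_0$ steps with probability at least $(4d)^{-dR_0}$. Restarting after each failure proves the theorem. ∎

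We now add puddles. Fix $\Lambda\ge1$. A *layout* is a $\Lambda$-Lipschitz function $\ell:\mathcal S\to[1,\Lambda]$. Each step from $s$ costs $\ell(s)$ until the goal is hit.

**Theorem 4.** *If $k$ divides $n$, then $G_n$ has an abstraction with $N_dk^d$ states with the following property. For every layout and every goal, some table has expected cost within $O(n/k)$ of optimal from every start. The constant depends only on $d$ and $\Lambda$.*

*Proof.* Divide the grid into $k^d$ blocks of side $n_0=n/k$ cells. The abstract state consists of the block and a sample from the abstraction of Theorem 3, applied to the position within the block.

In the graph of adjacent blocks, charge $n_0\max_{s\in Q}\ell(s)$ for leaving block $Q$. In each block other than the goal's, let the table point to the next block on a cheapest path to the goal's block. Leaving a block takes at most $n_0$ steps. The cost of entering the goal's block is therefore at most the distance in this graph.

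Inside the goal's block, use the table of Theorem 3. Every adjacent block points directly back, so an exit is undone at the next step and acts as a blocked move. This phase costs $O(n_0)$ in expectation.

It remains to compare the block distance with the optimal cost. Take an optimal path $s_0,\dots,s_T$. Since $1\le\ell\le\Lambda$, we have $T\le\Lambda dn$. For $u$ uniform in $\{0,\dots,n_0-1\}^d$, define block indices coordinatewise by

$$Q_t=\min\big(\lfloor(ns_t+u)/n_0\rfloor,\;k-1\big).$$

At each step this sequence moves to an adjacent block with probability at most $1/n_0$, and otherwise stays put. The cost on $Q_t$ is at most $\ell(s_t)+2\Lambda\sqrt d/k$. The expected total charge is thus at most the optimal cost plus $2\Lambda^2d^{3/2}n_0$. Joining $Q_0$ and $Q_T$ to the blocks of the start and the goal adds at most $2d\Lambda n_0$. ∎

Roughness also gives a polynomial advantage in discrete time when the agent must remain near its goal. For a stationary distribution of the chain, let $e=(\mathbb E|s-g|^2)^{1/2}$.

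**Theorem 5.** *For the tables of Lemma 1, $e=O(n^{-1/(1+\beta)})$. In particular, for each $\epsilon>0$ a fixed finite abstraction achieves $e=O(n^{-1+\epsilon})$ at all goals.*

*In contrast, suppose $\|\phi(s)-\phi(s')\|_1\le L|s-s'|$ on $\mathcal S$, and let $g$ be at distance at least $1/4$ from the boundary cells. Then for any number of abstract states and any table,*

$$e^2\ge\frac1{(2L+48\sqrt d)\,n}.$$

*Proof.* With $z=n(s-g)$, expanding $(|z|^2+2\langle z,a\rangle+1)^2$ and using (3) gives

$$\mathbb E|z+a|^4-|z|^4\le-4\mu n^{-\beta}|z|^{3+\beta}+6|z|^2+1 .$$

Walls again only help. Stationarity and Jensen's inequality give $4\mu n^{-\beta}(ne)^{3+\beta}\le6(ne)^2+1$, which proves the upper bound. Lemma 3 lets us take $\beta$ as small as we like.

For the lower bound, let $\bar s$ be the stationary mean. Ignoring walls, the expected change in $|s-\bar s|^2$ is

$$\frac2n\,\mathbb E\langle X(s)-X(\bar s),s-\bar s\rangle+\frac1{n^2}\ge\frac1{n^2}-\frac{2Le^2}n .$$

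Blocking alters the change by at most $3\sqrt d/n$. It occurs only at boundary cells, which have probability at most $16e^2$ by Markov's inequality. The true expected change is zero, and the bound follows. ∎

### 6.2 Transfer

Asadi et al. (2020) fit an abstraction by maximizing the likelihood of demonstrated actions. For suitable demonstrators, two corner goals force transfer to all goals.

**Corollary 1.** *Take as demonstrators the policies given by Lemmas 1 and 2 for the corners $0$ and $e_0$, with states drawn uniformly. Fix $N\ge d+2$. Every continuous $N$-state abstraction that maximizes the expected log-likelihood, jointly with two tables, is universal.*

*Proof.* The demonstrators are representable with $N$ states. By Gibbs' inequality, a maximizer reproduces them almost everywhere, and hence everywhere by continuity. The span of its probabilities therefore contains the constants and the coordinates of $f(\cdot,0)$ and $f(\cdot,e_0)$.

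The difference of these two functions is $(\theta(0)-\theta(e_0))\,x$ plus a constant. Coordinate $0$ of $\theta(0)-\theta(e_0)$ is at least $2(1-\cos1)>0$. So the span contains $x$, and then by (2) the coordinates of $y$. Lemma 1 applies. ∎

These demonstrators are designed for the purpose and are not optimal policies. The same abstraction also transfers to new dynamics.

**Corollary 2.** *Let finitely many actions have arbitrary Lipschitz velocities $v(s,a)$. Let $g$ be an interior goal such that $0$ lies in the interior of the convex hull of $\{v(g,a)\}_a$. Then some table over the $(d+2)$-state abstraction of Lemmas 1 and 2 brings every undisturbed trajectory starting near $g$ to rest at $g$ in finite time.*

*Proof.* Take the vectors $u_c$ from Lemma 1. For small $\kappa'>0$ there is a table with $\sum_a\pi(a\mid c)\,v(g,a)=\kappa'u_c$ for all $c$. If $L$ is a Lipschitz constant for the velocities, then $r=|s-g|$ satisfies $\dot r\le-\kappa'\mu r^\beta+Lr$. For small $r$ this is at most $-\kappa'\mu r^\beta/2$. ∎

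## 7 Conclusion and Future Work

A continuous stochastic abstraction needs exactly $d+2$ states to reach and hold every goal, and it must be rough at every point. In gridworlds, the construction gives near-optimal control for all goals with a number of abstract states that does not depend on the resolution.

Several questions remain. We have not optimized constants, and with $d+2$ states our exponent is too close to $1$ to matter at practical resolutions. For large $p$, the number of states needed for order $p$ lies between $pd+1$ and $O(dp^3\log^2p)$, and we do not know the correct power. The proof that $d+2$ states are necessary uses both continuity and tolerance of disturbances, and we have not shown that either assumption can be dropped. Corollary 2 excludes underactuated systems such as Cart Pole. Finally, our tables are stochastic, so learning them from reward would call for something other than greedy Q-learning.

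## References

Abel, D., Arumugam, D., Lehnert, L., and Littman, M. State abstractions for lifelong reinforcement learning. *ICML*, 2018.

Antonelli, G. and Young, R. Vertical curves and vertical fibers in the Heisenberg group. Preprint, 2024.

Asadi, K., Abel, D., and Littman, M. Learning state abstractions for transfer in continuous control. arXiv:2002.05518, 2020.

Assouad, P. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 1983.

Bhat, S. and Bernstein, D. Finite-time stability of continuous autonomous systems. *SIAM J. Control Optim.*, 2000.

Bony, J.-M. Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Ann. Sci. École Norm. Sup.*, 1981.

Federer, H. *Geometric Measure Theory*. Springer, 1969.

Hong, Y., Jiang, Z.-P., and Feng, G. Finite-time input-to-state stability and applications to finite-time control design. *SIAM J. Control Optim.*, 2010.

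Hong, Z.-W., Yang, G., and Agrawal, P. Bi-linear value networks for multi-goal reinforcement learning. *ICLR*, 2022.

Hutter, M. Extreme state aggregation beyond Markov decision processes. *Theoret. Comput. Sci.*, 2016.

Kozhevnikov, A. Roughness of level sets of differentiable maps on Heisenberg group. arXiv:1110.3634, 2011.

Kuiper, N. On $C^1$-isometric imbeddings. *Indag. Math.*, 1955.

Li, X., Kan, K., Verma, D., Kumar, K., Osher, S., and Drgoňa, J. Zero-shot transferable solution method for parametric optimal control problems. Preprint, 2025.

Logunov, A. and Zakharov, D. A fractal-like configuration of point-line pairs for the minimal distance problem. arXiv:2511.10509, 2025.

Majeed, S. and Hutter, M. Reducing planning complexity of general reinforcement learning with non-Markovian abstractions. arXiv:2112.13386, 2021.

Nash, J. $C^1$ isometric imbeddings. *Ann. of Math.*, 1954.

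Rahimi, A. and Recht, B. Random features for large-scale kernel machines. *NeurIPS*, 2007.

Singh, S., Jaakkola, T., and Jordan, M. Reinforcement learning with soft state aggregation. *NeurIPS*, 1995.

Touati, A. and Ollivier, Y. Learning one representation to optimize all rewards. *NeurIPS*, 2021.

Walsh, T., Li, L., and Littman, M. Transferring state abstractions between MDPs. *ICML Workshop on Structural Knowledge Transfer for Machine Learning*, 2006.
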